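# A short proof of the ordered weighting characterization of equitably efficient portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider portfolio selection with finitely many equally likely scenarios, linear returns and a polyhedral feasible set. Ogryczak (2000) showed that the portfolios which are efficient under the axioms of risk averse choice are exactly the efficient solutions of a multiple criteria linear program. He also showed that they are exactly the maximizers of ordered weighted averages with positive, strictly decreasing weights. We prove both statements, in the same generality, directly from the axioms. The proof needs neither the majorization theorem nor a linearization of the ordered criteria. Duality applied to one linear program of small improvements gives scenario prices, and an explicit correction at tied outcomes turns the prices into weights. The duality theorem of linear programming is the only result quoted.

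**Keywords:** portfolio selection, multiple criteria, linear programming, equity, ordered weighted averaging

## 1. Introduction

An investor divides capital among $n$ securities for one period, at the end of which one of $m$ equally likely scenarios occurs. The rates of return form an $m\times n$ matrix $\mathbf R$. A *portfolio* is an element of

$$Q=\{\mathbf x\in\mathbb R^n:\ \mathbf{Ax}=\mathbf b,\ \mathbf x\geqq\mathbf 0\},\tag{1}$$

where $\geqq$ denotes componentwise inequality. The data $\mathbf A$, $\mathbf b$ and $\mathbf R$ are arbitrary, and $Q$ may be unbounded. A portfolio $\mathbf x$ yields the *achievement vector* $\mathbf y=\mathbf{Rx}$, so the investor faces the multiple criteria problem

$$\max\{\mathbf{Rx}:\ \mathbf x\in Q\}.\tag{2}$$

Ogryczak [9], building on Kostreva and Ogryczak [7], studied the solutions of (2) that are *equitably efficient*, that is, nondominated under the axioms of risk averse choice. He identified them with the efficient solutions of a multiple criteria linear program [9, corollaries 1 and 2]. He then identified them with the maximizers of Yager's ordered weighted averages (OWA) [15] having positive, strictly decreasing weights [9, proposition 6].

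The proof in [9] has three ingredients. The majorization theorem [4,8] translates the axioms into inequalities between sums of ordered outcomes. These sums are then linearized in a space of additional variables. Finally, the weighting theorem of multiple criteria linear programming [5,14], a consequence of duality, is applied to the linearized problem. More compact linearizations are now available [10], but they do not remove the other two ingredients. The geometry of the dominance relation has been described by Baatar and Wiecek [1], and recently by Eichfelder, Karsu and Ulus [3], who take the ordered sums as the definition and draw on majorization theory.

The proof given here uses duality once and dispenses with the first two ingredients. The majorization theorem constructs a chain of transfers between two given vectors, which may be far apart. To test one point of a convex set for efficiency, only small changes are needed. A small combination of transfers can be carried out term by term in any order, so no chain has to be found.

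Several of the ideas have earlier sources. Supporting an efficient random return by prices ordered oppositely to its outcomes goes back to Peleg and Yaari [11] and to Dybvig and Ross [2]. Post [12] and Kopa and Post [6] developed linear programming tests of this kind, together with their duals, for stochastic dominance. Our auxiliary program is that of Isermann [5] with transfer directions added. The contribution here is to obtain the prices straight from the axioms and to pass from them to strictly decreasing weights by one formula, which together give the whole characterization.

Section 2 contains the definitions and the elementary facts about ordered sums. The prices are constructed in section 3. Section 4 states and proves the main result, proposition 3, and deduces the linear programming model.

## 2. The model

Let $\succeq$ be a reflexive and transitive relation on $\mathbb R^m$. Write $\mathbf y'\succ\mathbf y$ when $\mathbf y'\succeq\mathbf y$ holds and $\mathbf y\succeq\mathbf y'$ does not; this strict relation is also transitive. Let $\mathbf e_i$ be the $i$th unit vector. As in [7,9], we call $\succeq$ an *equitable rational preference relation* if, for every $\mathbf y$, it satisfies *strict monotonicity*

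$$\mathbf y+\varepsilon\mathbf e_i\succ\mathbf y\quad\text{for }\varepsilon>0,\tag{3}$$

*impartiality*

$$\mathbf y'\succeq\mathbf y\quad\text{for every rearrangement }\mathbf y'\text{ of }\mathbf y,\tag{4}$$

and the *principle of transfers*

$$\mathbf y+\varepsilon(\mathbf e_i-\mathbf e_j)\succ\mathbf y\quad\text{for }0<\varepsilon<y_j-y_i.\tag{5}$$

A vector $\mathbf y'$ *equitably dominates* $\mathbf y$ if $\mathbf y'\succ\mathbf y$ for every such relation. A portfolio $\mathbf x^0$ is *equitably efficient* if no $\mathbf{Rx}$ with $\mathbf x\in Q$ equitably dominates $\mathbf{Rx}^0$.

Denote the coordinates of $\mathbf y$, sorted upwards, by $\theta_1(\mathbf y)\le\dots\le\theta_m(\mathbf y)$. Put

$$\bar\theta_k(\mathbf y)=\sum_{i=1}^k\theta_i(\mathbf y)=\min_{|S|=k}\ \sum_{i\in S}y_i,\tag{6}$$

where $S$ ranges over subsets of $\{1,\dots,m\}$, and let $\bar\Theta=(\bar\theta_1,\dots,\bar\theta_m)$. The model of [9] is

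$$\max\{\bar\Theta(\mathbf{Rx}):\ \mathbf x\in Q\}.\tag{7}$$

Efficiency in (7) has its usual meaning: $\mathbf x^0\in Q$ is efficient if there is no $\mathbf x\in Q$ with $\bar\Theta(\mathbf{Rx})\geqq\bar\Theta(\mathbf{Rx}^0)$ and $\bar\Theta(\mathbf{Rx})\ne\bar\Theta(\mathbf{Rx}^0)$. To connect (7) with the axioms we need only the following known fact (see [3, lemma 2.21]).

**Proposition 1.** The relation $\mathbf y'\succeq\mathbf y\Leftrightarrow\bar\Theta(\mathbf y')\geqq\bar\Theta(\mathbf y)$ is an equitable rational preference relation.

*Proof.* Reflexivity, transitivity and (4) are clear. By (6), each $\bar\theta_k$ is nondecreasing and concave. Since $\bar\theta_m$ is the sum of all coordinates, (3) follows.

The vector $\mathbf y'$ on the left of (5) lies on the segment joining $\mathbf y$ to the vector obtained by exchanging $y_i$ and $y_j$. Concavity gives $\bar\Theta(\mathbf y')\geqq\bar\Theta(\mathbf y)$. Equality would make $\mathbf y'$ a rearrangement of $\mathbf y$, whereas $\|\mathbf y\|^2-\|\mathbf y'\|^2=2\varepsilon(y_j-y_i-\varepsilon)>0$. $\square$

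For any row vector $\mathbf v=(v_1,\dots,v_m)$, with $v_{m+1}=0$, summation by parts gives

$$\sum_{i=1}^m v_i\theta_i(\mathbf y)=\sum_{k=1}^m(v_k-v_{k+1})\,\bar\theta_k(\mathbf y).\tag{8}$$

Inserting $\bar\theta_k(\mathbf y)\le y_1+\dots+y_k$ yields the rearrangement inequality

$$\sum_{i=1}^m v_i\theta_i(\mathbf y)\le\mathbf{vy}\qquad\text{whenever }v_1\ge\dots\ge v_m\ge0.\tag{9}$$

## 3. Supporting prices

We use the duality theorem of linear programming [13, section 7.4] in the following form. If $\max\{\mathbf{cs}:\ \mathbf{Ms}=\mathbf h,\ \mathbf s\geqq\mathbf 0\}$ has a finite optimal value, then this value equals $\mathbf{ph}$ for some row vector $\mathbf p$ with $\mathbf{pM}\geqq\mathbf c$.

**Proposition 2.** Let $\mathbf x^0\in Q$ be equitably efficient and let $\mathbf y^0=\mathbf{Rx}^0$. There is a row vector $\mathbf v$ such that

$$v_i\ge1\ \text{ for all }i,\qquad v_i-v_j\ge1\ \text{ whenever }y_i^0<y_j^0,\tag{10}$$

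$$\mathbf{vRx}\le\mathbf{vy}^0\quad\text{for all }\mathbf x\in Q.\tag{11}$$

*Proof.* Let $\mathbf D$ be the matrix whose columns $\mathbf d_1,\dots,\mathbf d_N$ are, in any order, all the vectors $\mathbf e_i$ and all the vectors $\mathbf e_i-\mathbf e_j$ with $y_i^0<y_j^0$. Consider the linear program

$$\max\Big\{\sum_{k=1}^N t_k:\ \mathbf{Ax}=\mathbf b,\ \ \mathbf{Rx}-\mathbf{Dt}=\mathbf y^0,\ \ \mathbf x\geqq\mathbf 0,\ \ \mathbf t\geqq\mathbf 0\Big\}.\tag{12}$$

The pair $(\mathbf x^0,\mathbf 0)$ is feasible. Suppose that some feasible pair $(\mathbf x,\mathbf t)$ has $\mathbf t\ne\mathbf 0$. For $0<\varepsilon<1$ define

$$\mathbf y^k=\mathbf y^{k-1}+\varepsilon t_k\mathbf d_k,\qquad k=1,\dots,N.$$

If $\mathbf d_k=\mathbf e_i-\mathbf e_j$, then $y_j^{k-1}-y_i^{k-1}-\varepsilon t_k$ tends to $y_j^0-y_i^0>0$ as $\varepsilon\to0$. Fix $\varepsilon$ so small that these finitely many quantities are all positive. Then each step with $t_k>0$ is a strict improvement by (3) or (5), and the other steps change nothing. By transitivity, $\mathbf y^0$ is equitably dominated by

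$$\mathbf y^N=\mathbf y^0+\varepsilon\mathbf{Dt}=\mathbf R\big((1-\varepsilon)\mathbf x^0+\varepsilon\mathbf x\big).$$

As $Q$ is convex, this contradicts the efficiency of $\mathbf x^0$.

The optimal value of (12) is therefore $0$. Duality provides $\mathbf p=(\mathbf u,-\mathbf v)$ with

$$\mathbf{vD}\geqq(1,\dots,1),\qquad\mathbf{uA}\geqq\mathbf{vR},\qquad\mathbf{ub}=\mathbf{vy}^0.$$

The first relation is (10). The other two give $\mathbf{vRx}\le\mathbf{uAx}=\mathbf{ub}=\mathbf{vy}^0$ for $\mathbf x\in Q$, which is (11). $\square$

## 4. Ordered weighted aggregation

The OWA problem with weights $w_1,\dots,w_m$ is

$$\max\Big\{\sum_{i=1}^m w_i\theta_i(\mathbf{Rx}):\ \mathbf x\in Q\Big\}.\tag{13}$$

Once sorted, the prices of proposition 2 are nearly the weights we need. Their only defect is that scenarios with equal outcomes may have equal prices. We remove it by subtracting from the objective a small multiple of the sum of absolute differences within each group of tied ranks. This is Gini's mean difference [16], applied group by group. The term is nonnegative everywhere and vanishes at the given portfolio, so it does not disturb optimality.

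**Proposition 3.** Let $Q$ be given by (1). For a portfolio $\mathbf x^0\in Q$ the following are equivalent:

(a) $\mathbf x^0$ is an equitably efficient solution of (2);

(b) $\mathbf x^0$ is optimal in (13) for some weights $w_1>w_2>\dots>w_m>0$;

(c) $\mathbf x^0$ is an efficient solution of (7).

*Proof.* (a) $\Rightarrow$ (b). Take $\mathbf y^0$ and $\mathbf v$ from proposition 2. Renumber the scenarios so that $y_1^0\le\dots\le y_m^0$, listing scenarios with equal outcomes in order of nonincreasing $v_i$. This affects neither $\theta_i(\mathbf{Rx})$ nor $\mathbf{vRx}$. By (10), we now have $v_1\ge\dots\ge v_m\ge1$. Set

$$T=\{(i,j):\ i<j,\ y_i^0=y_j^0\},\qquad \mathbf w=\mathbf v+\frac1{2m}\sum_{(i,j)\in T}(\mathbf e_i-\mathbf e_j)^{\mathrm T}.\tag{14}$$

If the scenarios with outcome $y_i^0$ are $\alpha,\alpha+1,\dots,\beta$, then

$$w_i-v_i=\frac{(\beta-i)-(i-\alpha)}{2m}.$$

Within such a group, $w_i-w_{i+1}=v_i-v_{i+1}+1/m>0$. Moreover, $|w_i-v_i|<1/2$ for every $i$, so (10) gives $w_m>0$, and also $w_i>w_{i+1}$ whenever $y_i^0<y_{i+1}^0$. Thus the weights are positive and strictly decreasing.

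Let $\mathbf y=\mathbf{Rx}$ with $\mathbf x\in Q$. By (14), (9) and (11),

$$\sum_{i=1}^m w_i\theta_i(\mathbf y)=\sum_{i=1}^m v_i\theta_i(\mathbf y)-\frac1{2m}\sum_{(i,j)\in T}\big(\theta_j(\mathbf y)-\theta_i(\mathbf y)\big)\le\mathbf{vy}\le\mathbf{vy}^0 .$$

For $\mathbf y=\mathbf y^0$ equality holds throughout, because $\theta_i(\mathbf y^0)=y_i^0$ and the sum over $T$ vanishes. Hence $\mathbf x^0$ is optimal in (13).

(b) $\Rightarrow$ (c). By (8), the objective of (13) is a combination of the criteria of (7) with positive coefficients. Each of its maximizers is therefore efficient in (7).

(c) $\Rightarrow$ (a). If $\mathbf{Rx}$ equitably dominates $\mathbf{Rx}^0$ for some $\mathbf x\in Q$, then it is strictly preferred under the relation of proposition 1. This says that $\mathbf x^0$ is not efficient in (7). $\square$

The equivalence of (a) and (b) is proposition 6 of [9], and that of (a) and (c) is corollary 1 of [9]. The linear programming model now follows as a consequence. It reads

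$$\max\Big\{(z_1,\dots,z_m):\ \mathbf x\in Q,\ \ \mathbf y=\mathbf{Rx},\ \ z_{|S|}\le\sum_{i\in S}y_i\ \text{ for }\emptyset\ne S\subseteq\{1,\dots,m\}\Big\}.\tag{15}$$

This is problem (14)–(17) of [9] with repeated inequalities deleted, and the next statement is corollary 2 of [9].

**Corollary 1.** A triple $(\mathbf x^0,\mathbf y^0,\mathbf z^0)$ is efficient in (15) if and only if $\mathbf y^0=\mathbf{Rx}^0$, $\mathbf z^0=\bar\Theta(\mathbf y^0)$ and $\mathbf x^0$ is an equitably efficient portfolio.

*Proof.* By (6), the inequalities in (15) say that $\bar\Theta(\mathbf y)\geqq\mathbf z$. An efficient triple must therefore have $\mathbf z^0=\bar\Theta(\mathbf{Rx}^0)$. A feasible triple of this form is dominated exactly when it is dominated by another of the same form, that is, when $\mathbf x^0$ is not efficient in (7). Proposition 3 completes the proof. $\square$

The correction (14) cannot be omitted. Let $\mathbf R$ be the $2\times2$ identity matrix and $Q=\{\mathbf x\geqq\mathbf 0:\ x_1+x_2=1\}$. The portfolio $(1/2,1/2)$ is equitably efficient, but every price vector supporting it has $v_1=v_2$. From $\mathbf v=(1,1)$, formula (14) produces the weights $(5/4,3/4)$.

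Nor can one avoid a theorem of the alternative, since proposition 3 contains Stiemke's: a subspace $L\subseteq\mathbb R^m$ with no nonzero nonnegative vector is orthogonal to a positive vector. To see this, let $\mathbf C$ be the invertible matrix with $(\mathbf{Cy})_k=y_1+\dots+y_k$, and put $\mathbf y^0=(1,2,\dots,m)^{\mathrm T}$. The affine set $Y=\{\mathbf y:\ \mathbf C(\mathbf y-\mathbf y^0)\in L\}$ has the form $\mathbf RQ$, with $\mathbf y$ written as a difference of nonnegative vectors. If $\mathbf y\in Y$ and $\bar\Theta(\mathbf y)\geqq\bar\Theta(\mathbf y^0)$, then $\mathbf{Cy}\geqq\bar\Theta(\mathbf y)\geqq\mathbf{Cy}^0$, which forces $\mathbf y=\mathbf y^0$. So (c) holds, and by (b) and (8) the point $\mathbf y^0$ maximizes $\sum_k c_k\bar\theta_k$ over $Y$ for some positive vector $\mathbf c$. Near $\mathbf y^0$ this function equals $\mathbf{cCy}$, so $\mathbf c$ is orthogonal to $L$.

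## 5. Conclusions and further research

For linear returns, finitely many equally likely scenarios and a polyhedral feasible set, the characterization of equitably efficient portfolios in [9] follows from one application of duality and the formula (14). The majorization theorem is replaced by the observation that small transfers preserve strict inequalities. The linearized model is no longer a step of the proof. The argument is also constructive: the weights are read off a dual solution of (12), a program with at most $m(m+1)/2$ variables besides $\mathbf x$.

Impartiality (4) was not used in proposition 2, and the step (c) $\Rightarrow$ (a) needs only the single relation of proposition 1. Hence, for $Q$ as in (1), the equitably efficient set is unchanged if (4) is removed from the axioms.

The method concerns efficient points of the set (1). It does not reprove the criterion for dominance between two arbitrary vectors, which [9] quotes from majorization theory and which gives the equivalence of (a) and (c) for nonconvex feasible sets as well. It would be of interest to know for which discrete feasible sets an argument by small exchanges is still sufficient.
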